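\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Se}{\Sigma^{\mathrm{e}}}

\title{\LARGE\bf Optimal input design at a linear rate via a doubling barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon input design over causal policies for a linear
system, with a weighted inverse-covariance objective and an energy budget.
Bencherki, Lee, Matni and Rantzer solve this problem with Riccati recursions
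at the rate $\cO(1/M)$. Under the same assumptions, we obtain the linear rate
$\exp(-cM/\sqrt{d\log 2H})$ for both the objective and the covariance. Here $d$
is the number of states and inputs, $H$ is the horizon, and $c$ is an absolute
constant. The conditioning of the data affects the iteration count only through
a logarithm. The main tool is an explicit self-concordant barrier, with parameter
$\cO(d\log 2H)$, for the cone of indefinite stage weights whose Riccati recursion
is well posed. Each iteration needs logarithmically many Riccati passes and
linear algebra whose cost is polylogarithmic in $H$. In total, $\tO(\sqrt d)$
passes suffice, against $\tO(d^2)$ for cutting-plane methods.
\end{abstract}

\section{Introduction}

The accuracy of a least-squares model of a linear system is determined by the
state--input covariance of the experiment. Choosing the most informative
covariance that a causal policy can produce within an energy budget is a convex
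problem over an implicitly defined set. Building on
\cite{mutny,wagenmaker}, Bencherki et al.\ \cite{blmr} apply Frank--Wolfe to it,
using the fact that a linear function of the covariance is a linear quadratic
(LQ) cost. Their main theorem gives an $\cO(1/M)$ objective error and an
$\cO(1/\sqrt M)$ covariance error after $M$ iterations. Its constant is quadratic
in the budget and cubic in the inverse of the prior information.

The faster Frank--Wolfe rates of \cite{wirth,pokutta,garber} rely on growth
conditions or on particular feasible sets. General solvers converge linearly, but
at a price. With $d$ states and inputs, a cutting-plane method \cite{jlsw} needs
$\tO(d^2)$ Riccati recursions. An interior-point method on the stagewise
semidefinite program (SDP) needs $\tO(\sqrt{Hd})$ iterations for horizon $H$
\cite{nn,gusong}. A barrier whose parameter is of the order of the number of
variables, such as the universal barrier \cite{nn}, would give $\tO(d)$
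iterations; see \cite{songzhang} for recent work on barriers for general SDPs.
In steady state a single matrix inequality of order $d$ suffices \cite{cohen},
but that description is not exact over a finite horizon.

We show that time invariance reduces the dependence of the barrier parameter on
the horizon to a logarithm. When the horizon is halved repeatedly, all intervals
of equal length impose the same constraint on the stage weight, so each length
needs to be counted only once. The elimination behind this is that of the
classical doubling algorithms \cite{anderson}. The closest size bound that we know
of is the logarithmic-size semidefinite lift of trigonometric cyclic polytopes
by Fawzi, Saunderson and Parrilo \cite{fsp}.

\textbf{Contributions.} We strengthen \cite[Thm.~1]{blmr} by keeping its Riccati
subproblem and replacing the Frank--Wolfe update and the bisection with an
inexact Newton step.
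\begin{enumerate}
\item[\textit{(i)}] We construct a barrier with parameter $\cO(d\log 2H)$ whose
gradient yields the covariance of an explicit causal policy. Neither stability
nor controllability is needed.
\item[\textit{(ii)}] We prove linear convergence of the objective and the
covariance, with exponent of order $M/\sqrt{d\log 2H}$. The returned policy
never exceeds the budget.
\item[\textit{(iii)}] We give a randomized implementation with total cost
$\tO(Hd^{3.5}+d^{5.5})$; see Table~\ref{tab}.
\item[\textit{(iv)}] We give a deterministic implementation that reaches relative
error $\varepsilon$ in $\tO(d/\sqrt\varepsilon)$ passes of cost $\cO(Hd^3)$, with
no further overhead.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Cost of relative error $\varepsilon$, up to logarithmic factors.
$C_f$ is defined after \eqref{eq:old}, and $\omega<2.4$ is an exponent of matrix
multiplication. The middle rows specialize the cited general bounds.}
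\label{tab}
\begin{tabular}{lll}
\hline
Method & Iterations & Arithmetic\\
\hline
Frank--Wolfe \cite{blmr} & $C_f/(f^\star\varepsilon)$ & $Hd^3C_f/(f^\star\varepsilon)$\\
Cutting planes \cite{jlsw} & $d^2$ & $Hd^5+d^6$\\
Stagewise SDP \cite{gusong} & $\sqrt{Hd}$ or more & $Hd^{2\omega+3/2}$\\
This paper & $\sqrt d$ & $Hd^{3.5}+d^{5.5}$\\
\hline
\end{tabular}
\end{table}

\section{Problem formulation}

We use the setting of \cite{blmr}. The system is
\[
x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,\quad t=0,\dots,H-1,
\]
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are i.i.d.\ with mean
zero and covariance $\Sigma_w$. Put $z_t=(x_t,u_t)\in\mathbb R^d$, $d=n+m$. A policy
$\pi$ is causal, has finite second moments, and may use randomness independent of
the disturbances. Its covariance is
$\Sigma^\pi=\mathbb E^\pi\sum_{t=0}^{H-1}z_tz_t^\top$. With $\ip XY=\Tr(X^\top Y)$,
the design problem is
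\begin{equation}\label{eq:design}
\begin{gathered}
f^\star=\min_{\Sigma\in\mathcal D}f(\Sigma),\qquad
f(\Sigma)=\Tr\bigl(W^{(1)}(\Sigma_0+\Sigma)^{-1}\bigr),\\
\mathcal D=\{\Sigma^\pi:\ip{W^{(2)}}{\Sigma^\pi}\le\beta\}.
\end{gathered}
\end{equation}

\begin{assumption}\label{ass}
The matrices $\Sigma_w,W^{(1)},W^{(2)},\Sigma_0$ are positive definite, and
$\beta>b_0\coloneqq\min_\pi\ip{W^{(2)}}{\Sigma^\pi}$.
\end{assumption}

Write $\mu=\lambda_{\min}(W^{(2)})$ and $\rho=\beta-b_0$. By
\cite[Lemmas~1 and~2]{blmr}, $\mathcal D$ is convex and compact, and $f$ is strongly
convex on $\mathcal D$ in the Frobenius norm, with modulus
\[
\sigma=\frac{2\lambda_{\min}(W^{(1)})}{(\lambda_{\max}(\Sigma_0)+\beta/\mu)^3}.
\]
Let $\Sigma^\star$ be the minimizer. With exact subproblem solutions,
\cite[Thm.~1]{blmr} states that Frank--Wolfe achieves
\begin{equation}\label{eq:old}
f(\Sigma^{(M)})-f^\star\le\frac{2C_f}{M+2},
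\end{equation}
where the curvature constant $C_f$ is at most
$8\|W^{(1)}\|_2\beta^2/(\lambda_{\min}^3(\Sigma_0)\mu^2)$. Our iteration counts
depend on the weights and the budget only through the logarithm of
\[
\chi\coloneqq\frac{\beta+\ip{W^{(2)}}{\Sigma_0}}{\mu\lambda_{\min}(\Sigma_0)}
\ge1+\frac{\beta}{\mu\lambda_{\min}(\Sigma_0)}.
\]

\subsection{The LQ subproblem}
For a symmetric, possibly indefinite, stage weight $Q\in\mathbb R^{d\times d}$, set
$P_H=0$ and
\begin{equation}\label{eq:riccati}
\begin{aligned}
S_t&=Q^{uu}+B^\top P_{t+1}B,\\
K_t&=S_t^{-1}(Q^{ux}+B^\top P_{t+1}A),\\
P_t&=Q^{xx}+A^\top P_{t+1}A-K_t^\top S_tK_t.
\end{aligned}
\end{equation}
Call $Q$ \emph{admissible} if $S_t\succ0$ for all $t$, and let $\cQ$ be the set of
admissible weights. For $Q\in\cQ$, put $v(Q)=\sum_{t=0}^{H-1}\Tr(P_{t+1}\Sigma_w)$.
Completion of squares gives, for every policy,
\begin{equation}\label{eq:squares}
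\ip Q{\Sigma^\pi}=v(Q)+\sum_{t=0}^{H-1}\mathbb E^\pi\bigl\|S_t^{1/2}(u_t+K_tx_t)\bigr\|^2 .
\end{equation}
Hence $v(Q)=\min_\pi\ip Q{\Sigma^\pi}$, and the feedback $\pi_Q$ given by
$u_t=-K_tx_t$ has covariance $\nabla v(Q)$. We write $\Se=\nabla v(W^{(2)})$ for the
covariance of the minimum-energy policy, so that $\ip{W^{(2)}}\Se=b_0$.

\section{A barrier for admissible weights}\label{sec:barrier}

For a convex function $F$, write $\|h\|_y=(D^2F(y)[h,h])^{1/2}$, and let
$\|\cdot\|_y^*$ be the dual norm when the Hessian is nonsingular. A smooth convex
function on an open convex set is a \emph{$\vartheta$-barrier} \cite{nn} if it tends
to infinity at every boundary point and
\[
|D^3F(y)[h,h,h]|\le2\|h\|_y^3,\qquad |DF(y)[h]|\le\sqrt\vartheta\,\|h\|_y.
\]
The obvious barrier for $\cQ$ is $-\sum_t\log\det S_t$, with parameter $Hm$. We now
build a smaller one.

A \emph{path} of length $T$ is a sequence $z=(z_0,\dots,z_{T-1})$ that obeys
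$x_{t+1}=Ax_t+Bu_t$, with arbitrary $x_0$. The same equation defines its terminal
state $x_T$. Its cost is $J_Q(z)=\sum_tz_t^\top Qz_t$. A \emph{loop} is a path with
$x_0=x_T=0$. The binary expansion of $H$ gives integers
\[
1=T_0<\dots<T_k=H,\qquad T_j-T_{j-1}\in\{1,T_{j-1}\},
\]
with $k\le2\log_2H$. For $j\le k$, let $\cV_j$ be the space of loops of length $T_j$.
Let $\cV_{k+1}$ be the space of paths of length $H$ with $x_0=0$. Define linear maps
$\ell_j$ on $\cV_j$ by
\[
\ell_0(z)=u_0,\qquad \ell_j(z)=x_{T_{j-1}}\quad(1\le j\le k+1),
\]
and identify the range of $\ell_j$ with $\mathbb R^{r_j}$ by a fixed choice of
basis. Define symmetric matrices $G_j(Q)$ of order $r_j$ by
\begin{equation}\label{eq:G}
\xi^\top G_j(Q)\xi=\min\{J_Q(z):z\in\cV_j,\ \ell_j(z)=\xi\}.
\end{equation}
Omitting blocks of order zero, set
\[
\begin{gathered}
\varphi(Q)=-\sum_{j=0}^{k+1}\log\det G_j(Q),\\
\nu_0=\sum_{j=0}^{k+1}r_j\le d+2n\log_2H.
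\end{gathered}
\]

\begin{lemma}[Doubling barrier]\label{lem:barrier}
For $Q\in\cQ$, each minimum in \eqref{eq:G} is attained at a unique path
$\Xi_j\xi$, which is linear in $\xi$, and $G_j(Q)\succ0$. The function $\varphi$ is a
$\nu_0$-barrier on $\cQ$, and
\[
\Psi(Q,\zeta)\coloneqq\varphi(Q)-\log\bigl(\zeta+v(Q)\bigr)
\]
is a $(\nu_0+1)$-barrier on $\{(Q,\zeta):Q\in\cQ,\ \zeta+v(Q)>0\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

Since $v$ and the $G_j$ are positively homogeneous of degree one,
\begin{equation}\label{eq:euler}
\ip{\nabla v(Q)}Q=v(Q),\qquad\ip{\nabla\varphi(Q)}Q=-\nu_0.
\end{equation}
The negative gradient of $\varphi$ is the covariance of a probing signal.

\begin{lemma}[Policy]\label{lem:policy}
Let $Q\in\cQ$ and $s>0$. Draw independent
$\xi_j\sim\mathcal N(0,sG_j(Q)^{-1})$ and put
$\bar z=(\bar x,\bar u)=\sum_j\Xi_j\xi_j$, where loops are extended by zeros to length
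$H$. Then $\mathbb E\sum_t\bar z_t\bar z_t^\top=-s\nabla\varphi(Q)$, and the policy
\[
u_t=\bar u_t-K_t(x_t-\bar x_t)
\]
has covariance $\nabla v(Q)-s\nabla\varphi(Q)$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:G} in a symmetric direction $\Delta$ gives
$\xi^\top DG_j[\Delta]\xi=J_\Delta(\Xi_j\xi)$. By independence,
\[
\mathbb EJ_\Delta(\bar z)=s\sum_j\Tr\bigl(G_j^{-1}DG_j[\Delta]\bigr)
=-s\ip{\nabla\varphi(Q)}\Delta,
\]
which is the first claim. Since $\bar z\in\cV_{k+1}$, the difference $z-\bar z$ is the
closed-loop trajectory under $\pi_Q$. It is independent of the zero-mean path
$\bar z$, so the two covariances add.
\end{proof}

\section{Path following over achievable covariances}\label{sec:method}

Factor $W^{(1)}=RR^\top$ with $R\in\mathbb R^{d\times d}$. We work with a dual of
\eqref{eq:design} of Elfving type \cite{elfving}. Its variable is
$y=(Y,Z,\lambda)$, where $Y,Z\in\mathbb R^{d\times d}$, $Y$ is symmetric, and
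$\lambda\in\mathbb R$. To $y$ we associate
\[
\begin{aligned}
E&=Y-ZZ^\top, & Q&=\lambda W^{(2)}-Y,\\
\zeta&=1-\ip Y{\Sigma_0}-\lambda\beta, & s&=\zeta+v(Q).
\end{aligned}
\]
The dual problem is to maximize $\ip ey=\ip RZ$, where $e=(0,R,0)$, over
$\Omega=\{y:E\succ0,\ Q\in\cQ,\ s>0\}$. On $\Omega$ define
\[
\Phi=\Phi_1+\Phi_2,\quad\Phi_1(y)=-\log\det E,\quad\Phi_2(y)=\Psi(Q,\zeta).
\]
Appendix~\ref{app:barrier} shows that $\Phi$ is a $\nu$-barrier, with
\begin{equation}\label{eq:nu}
\nu\coloneqq\nu_0+d+1\le2d+1+2n\log_2H.
\end{equation}
By Lemma~\ref{lem:policy}, each $y\in\Omega$ gives the achievable covariance
\[
\Sigma(y)\coloneqq\nabla v(Q)-s\nabla\varphi(Q).
\]

A \emph{step toward $c$} replaces $y$ by $y+h$, where $h$ is any vector with
\begin{equation}\label{eq:step}
\|\nabla^2\Phi(y)h+\nabla\Phi(y)-c\|_y^*\le\tfrac14\|\nabla\Phi(y)-c\|_y^*.
\end{equation}
Thus the Newton system has to be solved only to constant relative accuracy.
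Set $\gamma=1/(21\sqrt\nu)$ and start from
\[
y_0=\Bigl(aW^{(2)},\,0,\,a+\frac1{4\rho}\Bigr),\quad
a=\frac1{4\nu(\beta+\ip{W^{(2)}}{\Sigma_0})}.
\]
The method follows the two-phase scheme of \cite{nn} and has four stages.
\begin{enumerate}
\item Put $c=\nabla\Phi(y_0)$. Repeat $\lceil\gamma^{-1}\log(160\nu\chi)\rceil$
times: multiply $c$ by $1-\gamma$ and step toward $c$.
\item Put $\tau=1/(40\sqrt{f(0)})$ and step toward $\tau e$. While
$\tau\ip RZ<4\nu$, multiply $\tau$ by $1+\gamma$ and step toward $\tau e$.
\item Repeat $M$ times: multiply $\tau$ by $1+\gamma$ and step toward $\tau e$.
\item Take $\lceil2\gamma M\rceil$ further steps toward $\tau e$.
\end{enumerate}
At the final point $y$, return
\begin{equation}\label{eq:output}
\begin{gathered}
\Sigma^{(M)}=p\,\Sigma(y)+(1-p)\Se,\\
p=\frac{\rho}{\max\{\rho,\ \ip{W^{(2)}}{\Sigma(y)}-b_0\}}.
\end{gathered}
\end{equation}
This covariance is realized by running the policy of Lemma~\ref{lem:policy} with
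probability $p$ and the minimum-energy policy otherwise.

\begin{theorem}[Linear convergence]\label{thm:rate}
Let Assumption~\ref{ass} hold, let $\nu$ be as in \eqref{eq:nu}, and let $M\ge1$. For
any choice of steps satisfying \eqref{eq:step}, all iterates lie in $\Omega$.
Stages 1 and 2 take $\cO(\sqrt\nu\log(\nu\chi))$ steps, and stages 3 and 4 take at
most $2M$. The output belongs to $\mathcal D$ and satisfies
\begin{align}
f(\Sigma^{(M)})-f^\star&\le f^\star(1+\gamma)^{-M}
\le f^\star\exp\Bigl(-\frac M{22\sqrt\nu}\Bigr),\label{eq:obj}\\
\|\Sigma^{(M)}-\Sigma^\star\|_F&\le\sqrt{\frac{2f^\star}\sigma}\,
\exp\Bigl(-\frac M{44\sqrt\nu}\Bigr).\label{eq:iter}
\end{align}
In particular, relative error $\varepsilon\in(0,1)$ in the objective is reached in
$\cO(\sqrt{d\log2H}\,\log(\nu\chi/\varepsilon))$ steps. All implied constants are
absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
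\end{proof}

\begin{remark}[Certificate and degeneracy]
Every iterate satisfies $\ip RZ^2\le f^\star$, by \eqref{eq:weak} below. Hence
$f(\Sigma^{(M)})-\ip RZ^2$ is a computable bound on the error. Moreover, $Q$ is
always admissible, so the case of a singular $S_t$, which is treated separately in
\cite[Remark~2]{blmr}, does not arise.
\end{remark}

\section{The Newton step reduces to Riccati passes}\label{sec:cost}

We count exact real arithmetic operations, square roots, logarithms and scalar
random draws. A \emph{pass} is a computation of cost $\cO(Hd^3)$, such as
\eqref{eq:riccati}, the propagation of the state covariance, or a directional
derivative of these. We use the basic result of automatic differentiation: the
gradient of a scalar function, and the product of its Hessian with a vector, cost a
constant multiple of one evaluation of the function \cite{griewank}.

\begin{lemma}[Derivatives]\label{lem:deriv}
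Let $Q\in\cQ$.
\begin{enumerate}
\item[\textit{(i)}] The value $\varphi(Q)$, and the gain $K_t(Q)$ for any single $t$,
can be computed in $\cO(d^3\log2H)$ operations.
\item[\textit{(ii)}] Factor $S_t=L_tL_t^\top$ and
$\mathbb E^{\pi_Q}[x_tx_t^\top]=F_tF_t^\top$ with square $L_t$ and $F_t$. Then
\begin{equation}\label{eq:hessv}
-D^2v(Q)[\Delta,\Delta]=2\sum_{t=0}^{H-1}\bigl\|L_t^\top DK_t(Q)[\Delta]\,F_t\bigr\|_F^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:deriv}.
\end{proof}

Consequently, $\nabla\Phi(y)$ and a product with $\cH\coloneqq\nabla^2\Phi(y)$ each
cost one pass. Forming $\cH$ column by column would cost order $d^2$ passes. To
avoid this, let $e_\lambda=(0,0,1)$, $q=\cH e_\lambda$, and
\[
\cP\coloneqq\nabla^2\Phi_1(y)+\frac{qq^\top}{\ip q{e_\lambda}}.
\]

\begin{lemma}[Preconditioner]\label{lem:precond}
Given $q$, a linear system in $\cP$ can be solved in $\cO(d^3)$ operations. At every
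point from which a step is taken,
\[
\cP\preceq\cH\preceq\bigl(1+2d+2\tau\sqrt{f^\star}\bigr)\cP,
\]
where $\tau$ is read as $0$ in stage 1. At $y_0$, $\cH\preceq2\cP$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:precond}.
\end{proof}

This leads to two implementations. The first samples terms of \eqref{eq:hessv} by
their leverage scores, following \cite{spielman}, and reuses the previous
approximation to estimate the scores, as in \cite{leesidford}. Doubling makes each
sampled term cheap to compute. The second applies conjugate gradients, as was done
for matrix inequalities in \cite{vb}.

\begin{theorem}[Cost]\label{thm:cost}
Let Assumption~\ref{ass} hold and let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[\textit{(i)}] There is a randomized implementation in which each step costs
\[
\cO\Bigl(\bigl(Hd^3+d^5\log2H+d^{2\omega}\bigr)\log\frac{Hd}\delta\Bigr)
\]
operations and, for every $I$, the first $I$ steps all satisfy \eqref{eq:step} with
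probability at least $1-I\delta$. With $\omega<2.4$, relative error $\varepsilon$ is
therefore reached with high probability in
\[
\tO\bigl((Hd^{3.5}+d^{5.5})\log(\chi/\varepsilon)\bigr)
\]
operations. Here $\tO$ hides powers of the logarithms of $H$, $d$, the number of
steps and the inverse failure probability.
\item[\textit{(ii)}] There is a deterministic implementation that reaches relative
error $\varepsilon$ at a total cost of
\[
\cO\Bigl(\nu\log(\nu\chi)+\frac{\nu+\sqrt\nu\log(1/\varepsilon)}{\sqrt\varepsilon}\Bigr)
\]
passes.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

\begin{remark}[Comparison at equal cost]
One Frank--Wolfe iteration of \cite{blmr} takes at least one pass. By
Theorem~\ref{thm:cost}\textit{(ii)}, $M$ passes after initialization give an error of
$\tO(d^2f^\star/M^2)$, in place of \eqref{eq:old}. With classical matrix
multiplication, the term $d^{5.5}$ in \textit{(i)} becomes $d^{6.5}$, and the term
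$Hd^{3.5}$ is unchanged.
\end{remark}

\section{Extensions and scope}

Definiteness of $\Sigma_w$ is never used in our proofs, and that of $W^{(1)}$ is used
only for \eqref{eq:iter}. The bound \eqref{eq:obj} and Theorem~\ref{thm:cost}
therefore hold for all $\Sigma_w\succeq0$ and all nonzero $W^{(1)}\succeq0$. This
includes tasks that depend on only a few parameter directions.

The construction does require $A$, $B$ and the stage weight to be constant in time.
We make no claim about the multi-horizon and adaptive variants in \cite{blmr}, or
about the rate of Frank--Wolfe itself.

\section{Conclusion}

Counting each interval length once gives a barrier for finite-horizon LQ problems
whose parameter is logarithmic in the horizon. For input design, it turns the
$\cO(1/M)$ guarantee of \cite{blmr} into a linear rate and brings the number of
Riccati passes down to $\tO(\sqrt d)$. The results are worst-case bounds in exact
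arithmetic. Numerical experiments and a floating-point analysis remain to be done.

\section*{APPENDIX}

We use the following facts about barriers $F$; see \cite[Ch.~2]{nn} and
\cite[Ch.~5]{nesterov}. Parameters add under sums and are preserved by affine
substitutions. In addition:
\begin{itemize}
\item[(B1)] If $r=\|h\|_y<1$, then $y+h$ is in the domain and
\[
(1-r)^2\nabla^2F(y)\preceq\nabla^2F(y+h)\preceq\frac{\nabla^2F(y)}{(1-r)^2}.
\]
For a nonsingular Hessian, integration gives
\[
\|\nabla F(y+h)-\nabla F(y)-\nabla^2F(y)h\|_y^*\le\frac{r^2}{1-r}.
\]
\item[(B2)] If $h$ is a recession direction of the domain, then
$\|h\|_y\le-DF(y)[h]$.
\item[(B3)] If the domain is bounded, the Hessian is nonsingular, and for each $c$
there is a unique \emph{center} $y^\circ$ with $\nabla F(y^\circ)=c$. If
$\eta=\|\nabla F(y)-c\|_y^*<1$, then $\|y^\circ-y\|_y\le\eta/(1-\eta)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}

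\emph{Adding one block.} This step is a case of the compatibility calculus of
\cite[Ch.~5]{nn}. We give the proof because it is essential that no constant factor
is lost. Let $F$ be a $\vartheta$-barrier. Let $G$ be a smooth map from its domain to
the symmetric matrices of order $r$, bounded above on bounded sets. Suppose that
at every point and for every direction $h$, with $\alpha$ the local norm of $h$
for $F$,
\begin{equation}\label{eq:compat}
C\coloneqq-D^2G[h,h]\succeq0,\qquad\pm D^3G[h,h,h]\preceq3\alpha C.
\end{equation}
We claim that $F+\psi$, where $\psi=-\log\det G$, is a $(\vartheta+r)$-barrier on
$\{G\succ0\}$.

This set is open and convex, because $G$ is concave. Both summands are bounded below
on bounded sets, and at a boundary point either $F\to\infty$ or $\det G\to0$. Hence
$F+\psi\to\infty$ there. After a fixed congruence, we may assume that $G=I$ at the
point under consideration. With $X=DG[h]$ and $\kappa=\|X\|_F$, the derivatives along
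$h$ are
\[
\begin{gathered}
\psi'=-\Tr X,\qquad\psi''=\kappa^2+\Tr C,\\
\psi'''=-2\Tr X^3-3\Tr(XC)-\Tr D^3G[h,h,h].
\end{gathered}
\]
Put $\Lambda^2=(F+\psi)''=\alpha^2+\kappa^2+\Tr C$. Then
$|(F+\psi)'|\le\sqrt\vartheta\alpha+\sqrt r\kappa\le\sqrt{\vartheta+r}\,\Lambda$, and
\[
\begin{aligned}
|(F+\psi)'''|&\le2\alpha^3+2\kappa^3+3(\alpha+\kappa)\Tr C\\
&=(\alpha+\kappa)\bigl(3\Lambda^2-(\alpha+\kappa)^2\bigr)\le2\Lambda^3.
\end{aligned}
\]
The last inequality holds because $x(3\Lambda^2-x^2)$ is largest on $x\ge0$ at
$x=\Lambda$. This proves the claim.

\emph{Partial minima satisfy \eqref{eq:compat}.} Let $g(Q)$ be the minimum of $J_Q$
over a fixed affine space of paths with direction space $\mathcal K$. Suppose that
$J_Q$ is positive definite on $\mathcal K$ for all $Q$ in the domain of a barrier $F$.
Fix $Q$, its minimizer $z$, and a direction $\Delta$ of local norm $\alpha$. In a basis
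of $\mathcal K$, let $U$ and $U'$ be the matrices of $J_Q$ and $J_\Delta$, and let $b$
represent the $J_\Delta$ inner product with $z$. Since $z$ is $J_Q$-orthogonal to
$\mathcal K$,
\[
g(Q+\theta\Delta)=J_Q(z)+\theta J_\Delta(z)-\theta^2b^\top(U+\theta U')^{-1}b.
\]
At $\theta=0$, this gives
\[
g''=-2b^\top U^{-1}b,\qquad g'''=6b^\top U^{-1}U'U^{-1}b.
\]
By (B1), $U+\theta U'\succ0$ whenever $|\theta|\alpha<1$. So
$\pm U'\preceq\alpha U$ and $|g'''|\le-3\alpha g''$. Also, $g(Q)$ is at most the cost of
any fixed path in the affine space, so it is bounded above on bounded sets.

\emph{Induction.} Let $\cQ_j$ be the set of $Q$ for which $J_Q$ is positive definite on
$\cV_j$. Let $\cQ_{-1}$ be the whole space, on which the zero function is a
$0$-barrier. We check that $J_Q$ is positive definite on $\ker\ell_j$ exactly when
$Q\in\cQ_{j-1}$. For $j=0$ the kernel is trivial, and for $j=k+1$ it is $\cV_k$.
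For $1\le j\le k$, it consists of a loop of length $T_{j-1}$ followed by a loop of
length $T_j-T_{j-1}\le T_{j-1}$. The two loops can be chosen independently and their
costs add. By time invariance, the second loop, extended by zeros, is also an
element of $\cV_{j-1}$ with the same cost. This proves the equivalence.

It follows that on $\cQ_{j-1}$ the minimizer in \eqref{eq:G} is unique and linear in
$\xi$, and $G_j$ is smooth. By the Schur complement criterion,
$\cQ_j=\{Q\in\cQ_{j-1}:G_j(Q)\succ0\}$. The previous step, applied to
$\xi^\top G_j\xi$ for every $\xi$, gives \eqref{eq:compat} for any barrier on
$\cQ_{j-1}$. By induction, $\varphi$ is a $\nu_0$-barrier on $\cQ_{k+1}$. Finally,
$S_{H-1},\dots,S_0$ are the pivots obtained by eliminating $u_{H-1},\dots,u_0$ from the
form $J_Q$ on $\cV_{k+1}$. Hence $\cQ_{k+1}=\cQ$.

\emph{The functions $\Psi$ and $\Phi$.} For $t<H$, the number $\xi^\top P_t\xi$ is the
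minimum of $J_Q$ over paths of length $H-t$ starting at $\xi$. The direction space
embeds in $\cV_{k+1}$ by inserting zeros at the front. Writing $\Sigma_w$ as a sum of
matrices $\xi\xi^\top$ shows that $v$ is a sum of partial minima of the above kind.
So $G=\zeta+v(Q)$ satisfies \eqref{eq:compat} relative to $\varphi$, and $\Psi$ is a
$(\nu_0+1)$-barrier. Likewise, $G=Y-ZZ^\top$ is concave with zero third derivative.
Taking $F=0$ shows that $\Phi_1$ is a $d$-barrier, so $\Phi$ is a $\nu$-barrier.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\emph{Boundedness and weak duality.} Let $y\in\Omega$. Then $Y\succ ZZ^\top$, and
$\lambda>0$ because $Q^{uu}=S_{H-1}\succ0$. From $s>0$ and $v(Q)\le\ip Q{\Sigma^\pi}$,
every policy satisfies
\[
\ip Y{\Sigma_0+\Sigma^\pi}+\lambda\bigl(\beta-\ip{W^{(2)}}{\Sigma^\pi}\bigr)<1.
\]
For the minimum-energy policy this reads
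\begin{equation}\label{eq:bounded}
\ip Y{\Sigma_0+\Se}+\lambda\rho<1,
\end{equation}
so $\Omega$ is bounded. For $\Sigma\in\mathcal D$ it gives
$\Tr(Z^\top(\Sigma_0+\Sigma)Z)<1$, and Cauchy--Schwarz yields $\ip RZ^2\le f(\Sigma)$.
Thus
\begin{equation}\label{eq:weak}
|\ip RZ|\le\sqrt{f^\star}\quad\text{on }\Omega.
\end{equation}
By (B1), the dual norm of a linear function is at most half the length of its range
on $\Omega$. Hence $\|e\|_y^*\le\sqrt{f^\star}$. Every $\Sigma\in\mathcal D$ satisfies
$\Sigma\preceq(\beta/\mu)I$, so $\Sigma_0+\Sigma\preceq\chi\Sigma_0$ and
\begin{equation}\label{eq:f0}
f(0)/\chi\le f^\star\le f(0).
\end{equation}

\emph{Exact centers.} We have $\nabla\Psi=-(\Sigma(y),1)/s$, and therefore
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla_Y\Phi=\frac{\Sigma_0+\Sigma(y)}s-E^{-1},\qquad\nabla_Z\Phi=2E^{-1}Z,\\
\partial_\lambda\Phi=\frac{\beta-\ip{W^{(2)}}{\Sigma(y)}}s .
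\end{gathered}
\end{equation}
Consider the center $y^\circ$ for $c=\tau e$, $\tau>0$, and write
$\Sigma^\circ=\Sigma(y^\circ)$. By \eqref{eq:grad}, at this point
\[
\begin{gathered}
\ip{W^{(2)}}{\Sigma^\circ}=\beta,\qquad E=s(\Sigma_0+\Sigma^\circ)^{-1},\\
Z=\tfrac{\tau s}2(\Sigma_0+\Sigma^\circ)^{-1}R.
\end{gathered}
\]
In particular, $\Sigma^\circ\in\mathcal D$. Put
$\theta=\frac{\tau s}2\sqrt{f(\Sigma^\circ)}$. Then
$\ip e{y^\circ}=\theta\sqrt{f(\Sigma^\circ)}$ and
$\ip Y{\Sigma_0+\Sigma^\circ}=sd+\theta^2$. By \eqref{eq:euler},
$v(Q)=\ip Q{\Sigma^\circ}-s\nu_0$, so
\[
1-s=\ip Y{\Sigma_0}+\lambda\beta-v(Q)=sd+\theta^2+s\nu_0.
\]
That is, $1-\theta^2=s\nu$. Hence $\theta<1$ and
\[
\sqrt{f(\Sigma^\circ)}-\ip e{y^\circ}
=\frac{s\nu\sqrt{f(\Sigma^\circ)}}{1+\theta}
=\frac{2\theta}{1+\theta}\cdot\frac\nu\tau\le\frac\nu\tau.
\]
Together with \eqref{eq:weak} and $f(\Sigma^\circ)\ge f^\star$, this gives
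\begin{equation}\label{eq:center}
\sqrt{f(\Sigma^\circ)}\le\sqrt{f^\star}+\frac\nu\tau,\qquad
\ip e{y^\circ}\ge\sqrt{f^\star}-\frac\nu\tau.
\end{equation}

\emph{The starting point.} At $y_0$ we have $Y_0=aW^{(2)}\succ0$,
$Q_0=W^{(2)}/(4\rho)\in\cQ$, $\nabla v(Q_0)=\Se$, and
$s_0=\frac34-\frac1{4\nu}\ge\frac12$. So $y_0\in\Omega$. By \eqref{eq:euler},
$-\ip{\nabla\varphi(Q_0)}{W^{(2)}}=4\rho\nu_0$. For later use, note that
\begin{equation}\label{eq:start}
\begin{aligned}
&\ip{Y_0}{\Sigma_0+\Sigma(y_0)}/s_0\\
&\qquad\le a\bigl(2\ip{W^{(2)}}{\Sigma_0}+2b_0+4\rho\nu_0\bigr)\le1.
\end{aligned}
\end{equation}
For any $y\in\Omega$,
\[
\begin{aligned}
\ip{\nabla\Phi(y_0)}y={}&-\ip{Y_0^{-1}}Y+\ip{\nabla\varphi(Q_0)}Q\\
&+\bigl(\ip Y{\Sigma_0+\Se}+\lambda\rho\bigr)/s_0 .
\end{aligned}
\]
By \eqref{eq:bounded}, $\Tr Y\le1/\lambda_{\min}(\Sigma_0)$, so the first term lies in
$[-4\nu\chi,0]$. The third lies in $[0,2]$. By Lemma~\ref{lem:policy},
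$-\nabla\varphi(Q_0)$ is the covariance of a random path in $\cV_{k+1}$. Since $Q$ is
admissible and $Q\preceq\lambda W^{(2)}$, the second term lies in
$[-4\lambda\rho\nu_0,0]\subseteq[-4\nu_0,0]$. The range therefore has length at most
$8\nu\chi$, and
\begin{equation}\label{eq:g0}
\|\nabla\Phi(y_0)\|_y^*\le4\nu\chi\quad\text{for all }y\in\Omega.
\end{equation}

\emph{Tracking the centers.} Let $\eta=\|\nabla\Phi(y)-c\|_y^*$. If $\eta\le\frac1{10}$,
a step toward $c$ has $r=\|h\|_y\le\frac54\eta\le\frac18$. By (B1) it stays in
$\Omega$, and the new residual is at most
\begin{equation}\label{eq:half}
\frac1{1-r}\Bigl(\frac\eta4+\frac{r^2}{1-r}\Bigr)
\le\frac87\Bigl(\frac14+\frac5{28}\Bigr)\eta\le\frac\eta2.
\end{equation}
If $\eta\le\frac1{20}$, then $\|c\|_y^*\le\sqrt\nu+\frac1{20}$, so multiplying $c$ by
$1\pm\gamma$ raises $\eta$ by at most $\frac1{20}$. At the end of stage 1,
\eqref{eq:g0} gives $\|c\|_y^*\le\frac1{40}$. The first target of stage 2 has
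$\|\tau e\|_y^*\le\frac1{40}$, by \eqref{eq:f0}. This change of target thus also raises
$\eta$ by at most $\frac1{20}$. Initially $\eta=0$. By induction, $\eta\le\frac1{10}$
before every step and $\eta\le\frac1{20}$ after it.

After a step of stage 2, (B3) gives $\|y-y^\circ\|_y\le\frac1{19}$. By
\eqref{eq:center},
\[
\tau\ip RZ\ge\tau\sqrt{f^\star}-\nu-\tfrac1{19}\bigl(\sqrt\nu+\tfrac1{20}\bigr)
\ge\tau\sqrt{f^\star}-2\nu.
\]
So stage 2 ends, at the latest, when $\tau\sqrt{f^\star}\ge6\nu$. By \eqref{eq:f0}, this
quantity starts in $[1/(40\sqrt\chi),1/40]$. Stage 2 therefore takes
$\cO(\sqrt\nu\log(\nu\chi))$ steps. The stopping rule and \eqref{eq:weak} show that at
its end
\begin{equation}\label{eq:exit}
4\nu\le\tau\sqrt{f^\star}\le7\nu.
\end{equation}
The step counts of the other stages are immediate. Let
$\varepsilon=(1+\gamma)^{-M}$. After stage 3, $\nu/\tau\le\varepsilon\sqrt{f^\star}/4$.
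Since $2^{-2\gamma M}\le\varepsilon$, \eqref{eq:half} gives $\eta\le\varepsilon/20$ after
stage 4. By (B3) and \eqref{eq:center}, the final point $y$ and its center satisfy
\begin{equation}\label{eq:final}
r\coloneqq\|y^\circ-y\|_y\le\frac\varepsilon{19},\qquad
f(\Sigma^\circ)\le\Bigl(1+\frac\varepsilon4\Bigr)^2f^\star.
\end{equation}

\emph{The returned policy.} The covariance \eqref{eq:output} is achievable, and its
energy is $b_0+p(\ip{W^{(2)}}{\Sigma(y)}-b_0)\le\beta$. So it lies in $\mathcal D$. To
compare it with $\Sigma^\circ$, consider the directions
\[
(X,0)\ \text{with }X\succeq0,\qquad(0,1),\qquad(W^{(2)},-b_0).
\]
These are recession directions of the domain of $\Psi$. Indeed, adding $X\succeq0$
preserves admissibility, and $v(Q+X)\ge v(Q)+\inf_\pi\ip X{\Sigma^\pi}$. The
derivatives of $-\Psi$ in these directions are
\begin{equation}\label{eq:three}
\frac{\ip X{\Sigma(y)}}s,\qquad\frac1s,\qquad\frac{\ip{W^{(2)}}{\Sigma(y)}-b_0}s.
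\end{equation}
Let $g(\theta)$ be any one of them, evaluated at $y+\theta(y^\circ-y)$. We have
$\nabla^2\Phi_2\preceq\nabla^2\Phi$. Cauchy--Schwarz for $\nabla^2\Psi$, together with
(B2) and (B1), gives
\[
|g'(\theta)|\le g(\theta)\,\frac r{1-\theta r},\qquad0\le\theta\le1.
\]
Hence $(1-r)g(0)\le g(1)\le g(0)/(1-r)$. Dividing the first and third quantities in
\eqref{eq:three} by the second yields
\[
\Sigma(y)\succeq(1-r)^2\Sigma^\circ,\qquad
\ip{W^{(2)}}{\Sigma(y)}-b_0\le\frac\rho{(1-r)^2}.
\]
So $p\ge(1-r)^2$ and $\Sigma_0+\Sigma^{(M)}\succeq(1-r)^4(\Sigma_0+\Sigma^\circ)$. By
\eqref{eq:final},
\[
\frac{f(\Sigma^{(M)})}{f^\star}\le\frac{(1+\varepsilon/4)^2}{1-4\varepsilon/19}
\le\Bigl(1+\frac{9\varepsilon}{16}\Bigr)\Bigl(1+\frac{4\varepsilon}{15}\Bigr)
\le1+\varepsilon.
\]
Since $\log(1+\gamma)\ge\gamma/(1+\gamma)\ge1/(22\sqrt\nu)$, this proves
\eqref{eq:obj}. Strong convexity and optimality give
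$\frac\sigma2\|\Sigma^{(M)}-\Sigma^\star\|_F^2\le f(\Sigma^{(M)})-f^\star$, which proves
\eqref{eq:iter}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:deriv}}\label{app:deriv}

\emph{(i)} For $T\le H$, let $\mathcal E_T\subseteq\mathbb R^{2n}$ be the space of
endpoint pairs of paths of length $T$. Let $V_T$ be the quadratic form on
$\mathcal E_T$ that gives the least cost of a path with these endpoints. It is well
defined because $J_Q$ is positive definite on loops. The form $V_1$ is obtained from
$Q$ by eliminating the inputs in $\ker B$, with pivot $G_0$. For $T+T'\le H$,
\[
V_{T+T'}(\xi,\xi'')=\min_{\xi'}\bigl\{V_T(\xi,\xi')+V_{T'}(\xi',\xi'')\bigr\},
\]
where $(\xi,\xi')\in\mathcal E_T$ and $(\xi',\xi'')\in\mathcal E_{T'}$. These triples form
a space of dimension at most $3n$. On its subspace $\xi=\xi''=0$, the expression in
braces is the cost of a loop through $\xi'$, so it is positive definite. Thus
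$V_{T+T'}$ is a Schur complement of a matrix of order at most $3n$. The bases
involved do not depend on $Q$, and each merge, including the bases, costs
$\cO(d^3)$.

Any $V_T$ is reached in $\cO(\log2H)$ merges. The matrices $G_1,\dots,G_k$ are the
pivots along $T_0,\dots,T_k$, and $G_{k+1}$ is the matrix of $V_H(0,\cdot)$. For
$t+1<H$, one further elimination of the terminal state from $V_{H-t-1}$ gives
$P_{t+1}$. Then \eqref{eq:riccati} gives $K_t$. Back substitution through the same
eliminations produces the paths $\Xi_j\xi$ of Lemma~\ref{lem:policy}.

\emph{(ii)} Apply \eqref{eq:squares}, with weight $Q$, to the policy
$\pi_{Q+\theta\Delta}$. Its gains differ from $K_t$ by
$\theta DK_t[\Delta]+\cO(\theta^2)$, so
\[
\begin{aligned}
&\ip Q{\nabla v(Q+\theta\Delta)}-v(Q)\\
&\qquad=\theta^2\sum_t\|L_t^\top DK_t[\Delta]F_t\|_F^2+\cO(\theta^3).
\end{aligned}
\]
By \eqref{eq:euler}, the left side is
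$v(Q+\theta\Delta)-\theta Dv(Q+\theta\Delta)[\Delta]-v(Q)$. This equals
$-\frac{\theta^2}2D^2v(Q)[\Delta,\Delta]+\cO(\theta^3)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:precond}}\label{app:precond}

Write $\|h\|_{\Phi_i}$ for the local seminorm of $\Phi_i$. For
$h=(\dot Y,\dot Z,\dot\lambda)$, put $\dot E=\dot Y-Z\dot Z^\top-\dot ZZ^\top$. Then
\[
\|h\|_{\Phi_1}^2=\|E^{-1/2}\dot EE^{-1/2}\|_F^2+2\|E^{-1/2}\dot Z\|_F^2.
\]
Since $\ip q{e_\lambda}>0$, the triple $(\dot E,\dot Z,\ip qh)$ is a system of
coordinates. In these coordinates $\cP$ is block diagonal, and its matrix blocks
are inverted by multiplying by $E$. This costs $\cO(d^3)$.

As $\Phi_1$ does not depend on $\lambda$, we have $q=\nabla^2\Phi_2\,e_\lambda$ and
\[
\ip h{(\cH-\cP)h}=\min_{\theta\in\mathbb R}\|h+\theta e_\lambda\|_{\Phi_2}^2\ge0.
\]
Hence $\cP\preceq\cH$. Moreover, $\cH\preceq(1+\Gamma)\cP$ whenever
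\begin{equation}\label{eq:Gamma}
\|h\|_{\Phi_2}^2\le\Gamma\|h\|_{\Phi_1}^2\quad\text{for all $h$ with }\dot\lambda=0.
\end{equation}
Fix such an $h$. Write $\dot Y=X_+-X_-$, where $E^{-1/2}X_\pm E^{-1/2}$ are the positive
and negative parts of $E^{-1/2}\dot YE^{-1/2}$. The direction $h$ moves $(Q,\zeta)$ by
$-(\dot Y,\ip{\dot Y}{\Sigma_0})$, and $(X_\pm,\ip{X_\pm}{\Sigma_0})$ are recession
directions for $\Psi$. By (B2) and the triangle inequality,
\begin{equation}\label{eq:nuc}
\|h\|_{\Phi_2}\le\ip{X_++X_-}{\Sigma_0+\Sigma(y)}/s.
\end{equation}
At $y_0$ we have $Z=0$, so $X_++X_-\preceq\|h\|_{\Phi_1}Y_0$. Then \eqref{eq:start}
gives \eqref{eq:Gamma} with $\Gamma=1$.

Next, at the center of any target used by the method,
\[
\frac{\Sigma_0+\Sigma(y^\circ)}s\preceq E^{-1},\qquad
2\|E^{-1/2}Z\|_F^2\le\tau\sqrt{f^\star}.
\]
For $c=\tau e$ this follows from \eqref{eq:grad} and \eqref{eq:weak}. In stage 1, $c$ is a
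positive multiple of $\nabla\Phi(y_0)$. Its $Z$ component is zero, and its $Y$
component is negative semidefinite by \eqref{eq:start}, so the claim again follows
from \eqref{eq:grad}.

At a center, the right side of \eqref{eq:nuc} is therefore at most the nuclear norm
of $E^{-1/2}\dot YE^{-1/2}$. This norm is at most
\[
\sqrt d\,\|E^{-1/2}\dot EE^{-1/2}\|_F+2\|E^{-1/2}Z\|_F\|E^{-1/2}\dot Z\|_F.
\]
Cauchy--Schwarz gives \eqref{eq:Gamma} at the center, with
$\Gamma=d+\tau\sqrt{f^\star}$. Every step starts within local distance $\frac19$ of its
center, by (B3). Applying (B1) to $\Phi_1$ and $\Phi_2$ transfers \eqref{eq:Gamma} to
the starting point, with $\Gamma$ multiplied by $(9/8)^4<2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

\emph{(i)} Let $N=\cO(d^2)$ be the dimension of $y$. For a direction $h$, write
$\Delta=\dot\lambda W^{(2)}-\dot Y$. By \eqref{eq:hessv},
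\[
\begin{gathered}
\cH=\cH_0+\sum_{i=1}^{Hmn}a_ia_i^\top,\\
\ip h{\cH_0h}=\|h\|_{\Phi_1}^2+D^2\varphi[\Delta,\Delta]+(Ds[h]/s)^2,
\end{gathered}
\]
where the numbers $\ip{a_i}h$ are the entries of the matrices
$\sqrt{2/s}\,L_t^\top DK_t[\Delta]F_t$. The following operations are available.
\begin{itemize}
\item[\textit{(a)}] The matrix $\cH_0\succeq0$ is formed from one pass and $N$
Hessian--vector products for $\varphi$ and $\Phi_1$. The cost is
$\cO(Hd^3+d^5\log2H)$.
\item[\textit{(b)}] For a given $h$, all the $\ip{a_i}h$ are found in one pass, by
differentiating \eqref{eq:riccati}.
\item[\textit{(c)}] A single $a_i$ is the gradient of one entry of
$\sqrt{2/s}\,L_t^\top K_t(Q)F_t$, with $s$, $L_t$ and $F_t$ held fixed. By
Lemma~\ref{lem:deriv}\textit{(i)} it costs $\cO(d^3\log2H)$.
\end{itemize}
Suppose that we hold a matrix $\mathcal A$ with
$\frac12\cH\preceq\mathcal A\preceq2\cH$. At $y_0$ we take $\mathcal A=\cP$, by
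Lemma~\ref{lem:precond}. The leverage scores $l_i=\ip{a_i}{\cH^{-1}a_i}$ sum to at
most $N$.

Draw $\cO(\log(Hd/\delta))$ independent vectors $h\sim\mathcal N(0,\mathcal A^{-1})$. Let
$\hat l_i$ be the average of $\ip{a_i}h^2$ over them, computed by \textit{(b)}. The
chi-square tail bound and a union bound show that, with probability at least
$1-\delta/2$, every $\hat l_i$ is within a factor $2$ of
$\ip{a_i}{\mathcal A^{-1}a_i}$. It is then within a factor $4$ of $l_i$, so
\[
p_i\coloneqq\frac{\hat l_i}{\sum_{i'}\hat l_{i'}}\ge\frac{l_i}{16N}.
\]
(If all the $a_i$ vanish, we use $\cH=\cH_0$ directly.) Draw $i_1,\dots,i_L$
independently from $(p_i)$, and set
\[
\widetilde\cH=\frac1L\sum_{j=1}^L\Bigl(\cH_0+\frac{a_{i_j}a_{i_j}^\top}{p_{i_j}}\Bigr).
\]
After congruence by $\cH^{-1/2}$, the summands are independent and positive
semidefinite, with mean the identity and norm at most $16N+1$. The matrix Chernoff
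inequality \cite[Thm.~1.1]{tropp} implies that the average of $L$ such matrices has
its spectrum in $[\frac45,\frac65]$, except with probability at most
$2N\exp(-L/(75(16N+1)))$. Some $L=\cO(N\log(N/\delta))$ makes this at most
$\delta/2$.

On this event, the spectrum of $\cH^{1/2}\widetilde\cH^{-1}\cH^{1/2}$ lies in
$[\frac56,\frac54]$. Hence $h=\widetilde\cH^{-1}(c-\nabla\Phi(y))$ satisfies
\eqref{eq:step}. The step has local norm at most $\frac18$. By (B1), $\widetilde\cH$
is within a factor $\frac54(\frac87)^2<2$ of the next Hessian, and it serves as the
next $\mathcal A$. Each step uses fresh randomness, so a union bound over the steps
gives the stated probability.

The sampled vectors cost $\cO(Ld^3\log2H)$ by \textit{(c)}. Forming and factoring
$\widetilde\cH$ costs $\cO(N^\omega\log(N/\delta))$. Adding \textit{(a)} and
\textit{(b)} gives the cost per step, and Theorem~\ref{thm:rate} gives the total.

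\emph{(ii)} Suppose that $\cP\preceq\cH\preceq\kappa\cP$. Conjugate gradients,
preconditioned by $\cP$ and started at zero, has relative error at most
$2((\sqrt\kappa-1)/(\sqrt\kappa+1))^j$ in the $\cH$-norm after $j$ iterations. By
Lemma~\ref{lem:precond}, it achieves \eqref{eq:step} in
$\cO((d+\tau\sqrt{f^\star})^{1/2})$ passes.

By \eqref{eq:exit}, this is $\cO(\sqrt\nu)$ per step in stages 1 and 2, and
$\cO(\nu\log(\nu\chi))$ in total. Take the least $M$ with
$(1+\gamma)^{-M}\le\varepsilon$. Stage 3 costs
\[
\cO\Bigl(\sum_{j=1}^M\sqrt{\nu(1+\gamma)^j}\Bigr)=\cO\bigl(\nu/\sqrt\varepsilon\bigr)
\]
passes. Stage 4 has $\cO(1+\log(1/\varepsilon))$ steps, each of
$\cO(\sqrt{\nu/\varepsilon})$ passes. Summing the three contributions proves the claim.
\hfill$\blacksquare$

\end{document}
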